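# On the limit of the implicit and relaxed Krasnoselskii-Mann process: approximation of nonexpansive retractions by nonnegative least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit of the semi-implicit Krasnoselskii-Mann process depends on the initial point through a nonexpansive retraction onto the fixed point set. We prove an approximate converse for nonnegative least squares problems. Up to an isometric embedding in higher dimension and an arbitrarily small error, every nonexpansive retraction of a compact subset of the positive orthant onto a convex subset is the limit map of the projected gradient method for some such problem. Moreover, in the same sense, one problem produces all the retractions between the two sets when only the relaxation parameters of the fully implicit process vary. For the initial point $0$, we deduce the best dimension-free bounds on the norm of the limit and on the distance between two limits. They are $2\|x^\dagger\|$ and $\sqrt3\,\|x^\dagger\|$, where $x^\dagger$ is the solution of minimal norm.

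**Keywords:** nonexpansive retraction, Krasnoselskii-Mann process, nonnegative least squares, implicit bias

**MSC 2020 classification:** 47H09, 47J25, 90C20

## 1 Introduction and main results

Let $C$ be a closed convex subset of a real Hilbert space, and let $T:C\to C$ be a nonexpansive mapping whose fixed point set $\mathrm{Fix}(T)$ is nonempty. We consider the process

$$x_{n+1}=(1-t_n)x_n+t_nT\big((1-\lambda)x_n+\lambda x_{n+1}\big),\qquad n=0,1,\dots \tag{1.1}$$

where $\lambda,t_n\in[0,1]$ and $\lambda t_n<1$. For $\lambda=0$ this is the iteration of Krasnoselskii [10] and Mann [11], for $\lambda=\frac12$ it is the implicit midpoint rule [1], and for $\lambda=1$ it is fully implicit. In answer to a question of Xu [15], May and Rabaoui obtained the following result.

**Theorem 1** ([13, Theorem 5]). *If $t_n\in[0,1)$ and*

$$\sum_{n=0}^\infty\frac{t_n(1-t_n)}{(1-\lambda t_n)^2}=\infty, \tag{1.2}$$

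*then every sequence generated by (1.1) converges weakly to a fixed point of $T$.*

This theorem does not say *which* fixed point is reached. One restriction is elementary. Two sequences generated with the same parameters satisfy

$$\|x_{n+1}-x'_{n+1}\|\le(1-\lambda t_n)\|x_n-x'_n\|+\lambda t_n\|x_{n+1}-x'_{n+1}\|,$$

so their distance does not increase. Hence the *limit map* $Q:x_0\mapsto\lim x_n$ is a nonexpansive retraction onto $\mathrm{Fix}(T)$:

$$\|Q(x)-Q(x')\|\le\|x-x'\|,\qquad Q(q)=q\quad\text{for } q\in\mathrm{Fix}(T). \tag{1.3}$$

If $\mathrm{Fix}(T)$ is an affine subspace, (1.3) forces $Q$ to be the metric projection, whatever the parameters. See [2] for a recent treatment of linear mappings.

One of the simplest nonlinear examples comes from the nonnegative least squares problem $\min_{x\ge0}\|Ax-b\|$. Its solution set $\Omega(A,b)$ is the fixed point set of

$$T(x)=\Pi_+\big(x-\alpha A^T(Ax-b)\big),\qquad 0<\alpha\|A\|^2\le2, \tag{1.4}$$

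where $\Pi_+$ is the projection onto the positive orthant, and this mapping is nonexpansive [13, Proposition 1]. With $\lambda=0$ and $t_n=1$, the process (1.1) becomes the projected gradient method. In the experiments of [13, Section 4.1], the process started at $0$ approached the solution of minimal norm for all the parameters tested. May and Rabaoui suggested that the limit is determined by the initial point alone.

For general convex functions, it is known that gradient descent can miss the nearest minimizer. Dauber, Feder, Koren and Livni [6] showed that no strongly convex regularizer accounts for its choice. Such examples exclude particular descriptions of the limit. Our aim is to find all the limit maps that can occur, and all the relations between the limit maps of different parameters. We do so up to arbitrarily small errors and with no restriction on the dimension, under the following assumptions:

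(H1) $K$ is a compact subset of $\mathbb R^d_+$.

(H2) $\Omega$ is a nonempty closed convex subset of $K$.

**Notation 1.** We denote by $\mathcal R$ the set of nonexpansive mappings $R:K\to\Omega$ that fix every point of $\Omega$. We write $P_C$ for the metric projection onto $C$, and $d_H$ for the Hausdorff distance. A *positive isometry* is a linear isometry $J:\mathbb R^d\to\mathbb R^N$ such that $J\mathbb R^d_+\subset\mathbb R^N_+$. Given sets $C_0\supset\dots\supset C_L$, a *Fejér chain* issued from a point $\xi_{-1}$ is a sequence $\xi_0,\dots,\xi_L$ such that, for $0\le k\le L$,

$$\xi_k\in C_k,\qquad \|\xi_k-q\|\le\|\xi_{k-1}-q\|\quad\text{for all } q\in C_k.$$

Our first main result is geometric. It approximates all the elements of $\mathcal R$ by projections onto the members of one decreasing family of polytopes.

**Theorem 2.** *Assume (H1) and (H2), and let $R_0\in\mathcal R$ and $\varepsilon>0$. There exist a positive isometry $J:\mathbb R^d\to\mathbb R^N$ and nonempty compact sets of the form*

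$$C_0=\{\xi\in\mathbb R^N_+:B\xi=b_0\},\qquad C_k=\{\xi\in C_{k-1}:\langle a_k,\xi\rangle=0\},\quad 1\le k\le L, \tag{1.5}$$

*with $a_k\in\mathbb R^N_+$, such that:*

(a) *$d_H(C_L,J\Omega)\le\varepsilon$.*

(b) *For every $x\in K$, every Fejér chain issued from $Jx$ satisfies $\|\xi_L-JR_0(x)\|\le\varepsilon$.*

(c) *For every $R\in\mathcal R$, there are indices $k_1<\dots<k_s=L$ such that*

$$\|P_{C_{k_s}}\cdots P_{C_{k_1}}Jx-JR(x)\|\le\varepsilon\quad\text{for all } x\in K.$$

We call the parameters of (1.1) and (1.4) *$\varepsilon$-moderate* if

$$0<\alpha\|A\|^2\le2-\varepsilon,\qquad \sup_n\lambda t_n\le1-\varepsilon,\qquad \sum_n t_n=\infty.$$

This class contains the projected gradient method with any step $\alpha\le(2-\varepsilon)/\|A\|^2$. Our second main result is the following.

**Theorem 3.** *Assume (H1) and (H2), and let $R_0\in\mathcal R$ and $\varepsilon\in(0,1)$. There exist a positive isometry $J:\mathbb R^d\to\mathbb R^N$ and a linear system $Ax=b$, solvable in $\mathbb R^N_+$, such that the process (1.1) for the mapping (1.4) has the following properties:*

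(a) *$d_H(\Omega(A,b),J\Omega)\le\varepsilon$.*

(b) *For all $\varepsilon$-moderate parameters, the process converges and its limit map satisfies*

$$\|Q(Jx)-JR_0(x)\|\le\varepsilon\quad\text{for all } x\in K.$$

(c) *Let $\lambda=1$ and $0<\alpha\|A\|^2\le2-\varepsilon$. For every $R\in\mathcal R$, there is a sequence $\{t_n\}$ in $(0,1)$, satisfying (1.2), for which*

$$\|Q(Jx)-JR(x)\|\le\varepsilon\quad\text{for all } x\in K.$$

By (b), the dependence of the limit on the initial point can approximate anything that (1.3) allows. By (c), the same is true of its dependence on $\{t_n\}$, with the mapping $T$ held fixed. This gives the following sharp estimates.

**Corollary 1.** *Let $x^\dagger$ be the element of minimal norm of $\Omega(A,b)$. Let $z$ and $z'$ be limits of the process (1.1), (1.4) started at $0$, for two choices of parameters. Then*

$$\|z-x^\dagger\|\le\|x^\dagger\|,\qquad\|z\|\le2\|x^\dagger\|,\qquad\|z-z'\|\le\sqrt3\,\|x^\dagger\|. \tag{1.6}$$

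*None of these constants can be replaced by a smaller one independent of the dimension. For the first two, this is already true of the projected gradient method with $\alpha=\|A\|^{-2}$. Moreover, for every $k\ge2$, there is a problem with $k$ such limits at mutual distances greater than $\sqrt2\,\|x^\dagger\|$.*

**Remark 1.** The error in Theorem 3 cannot be removed in general. Indeed, $\Omega(A,b)$ is the intersection of the orthant with an affine subspace. So if it contains $J\Omega$ and $\Omega$ has interior points, it contains all of $JK$. An exact version of (b) for finite data is given in Section 4. We give no bound on $N$ or on the conditioning of $A$. In (c), finitely many $t_n$ are very close to $1$, and the others equal $\frac12$.

Several ingredients of the proofs come from earlier work. The relation between descent curves and the convex hulls of their remaining arcs goes back to Manselli and Pucci [12]. Durand-Cartagena and Lemenant [7] realized a single smooth, strongly self-contracted curve as an orbit of a convex gradient flow, and Bolte and Pauwels [5] realized nested smooth convex sets as sublevel sets. Projections that move a point along a prescribed curve are the basis of Hundal's example [9]. The version of Bauschke and Tung [4] uses a curve with translation-invariant inner products. Imposing constraints one after another through geometrically decreasing weights is also a known device, see for instance [8]. What is new here, to our knowledge, is the simultaneous construction of many orbits with prescribed endpoints, for one or several choices of parameters, under no condition other than (1.3).

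Theorems 2 and 3 are proved in Sections 2 and 3. Section 4 contains the proof of Corollary 1 and two further applications.

## 2 Proof of the first main result

We represent a point $x$ by the constant function $x$ on a long interval, and we let a travelling front change its value into $R(x)$. The sets $C_k$ will be convex hulls of future positions, so each moving point has to approach the future positions of all the others. We arrange this by attaching a common bump to each pair of fronts. Fronts that belong to different retractions are sampled on very different time grids.

### 2.1 Reduction to finitely many points

Put $\sigma=\varepsilon/7$ and $\mu=\sigma^2/2$. By the Arzelà-Ascoli theorem, we can complete $R_0$ to a $\sigma$-net $R_0,\dots,R_\ell$ of $\mathcal R$ for the uniform distance. Let $X\subset K$ be a finite $\sigma$-net of $K$. Enumerate $\{0,\dots,\ell\}\times X$ as $(c_i,u_i)$, $1\le i\le I$, with $c_1\le\dots\le c_I$.

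Let $E$ be the Euclidean space obtained by adding to $\mathbb R^d$ new coordinate vectors $e_i$ ($1\le i\le I$) and $e_{ij}$ ($1\le i<j\le I$). In this section, we write

$$x_i=u_i+\sigma e_i,\qquad y_i=R_{c_i}(u_i),\qquad v_i=y_i-x_i,$$

$$m_i=\tfrac12(x_i+y_i),\qquad D_{ij}=\langle v_i,m_j-m_i\rangle.$$

Then $\|v_i\|^2\ge2\mu$. Since each $R_c$ is a nonexpansive retraction,

$$\langle v_i,q-m_i\rangle=\tfrac12\big(\|x_i-q\|^2-\|y_i-q\|^2\big)\ge\mu\qquad(q\in\Omega), \tag{2.1}$$

$$D_{ij}+D_{ji}=\tfrac12\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)\ge2\mu\qquad(i\ne j,\ c_i=c_j). \tag{2.2}$$

We also fix a finite $\sigma$-net $Y\subset\Omega$ of $\Omega$ that contains all the $y_i$.

### 2.2 The fronts

Let $\phi(s)=\min\{\max\{s,0\},1\}$ and $\beta(s)=\max\{1-|s|,0\}$, and define

$$\psi(\delta)=\int_{\mathbb R}\phi'(s)\phi(s+\delta)\,ds-\tfrac12,\qquad g(\delta)=\int_{\mathbb R}\beta'(s)\beta(s+\delta)\,ds.$$

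Direct integration gives

$$\psi(\delta)=\delta-\tfrac12\delta^2,\qquad g(\delta)=2\delta-\tfrac32\delta^2\qquad(0\le\delta\le1),$$

$$\psi(\delta)=\tfrac12,\qquad g(\delta)=\tfrac12\max\{2-\delta,0\}^2\qquad(\delta\ge1).$$

The function $g$ is odd, and $g'$ is $3$-Lipschitz.

Let $\Theta\ge2$ be a large integer. We use the time steps

$$h_i=\Theta^{-3^{\ell+1-c_i}},$$

and we denote by $h=h_1$ the smallest one, which corresponds to $R_0$. The numbers $1/h_i$ and $h_i/h$ are integers. For $i<j$, put

$$W_{ij}=W_{ji}=\begin{cases}\Theta&\text{if } c_i=c_j,\\ \Theta/h_j&\text{if } c_i<c_j,\end{cases}$$

and define $\kappa_{ij}=-\kappa_{ji}\in[-\frac12,\frac12]$ by

$$D_{ij}+W_{ij}\,g(\kappa_{ij})=\mu. \tag{2.3}$$

The function $g$ is strictly increasing on $[-\frac12,\frac12]$ and vanishes at $0$. Hence $\kappa_{ij}$ exists for large $\Theta$ and tends to $0$ as $\Theta\to\infty$.

The front $F_i:\mathbb R\to E$ is

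$$F_i(s)=x_i+\phi(s)v_i+\sum_{j>i}W_{ij}\,\beta(s)\,e_{ij}+\sum_{j<i}\beta(s+\kappa_{ji})\,e_{ji}.$$

It is Lipschitz, its coordinates are nonnegative, and it equals $x_i$ for $s\le-2$ and $y_i$ for $s\ge2$. With $\Lambda_i=\sum_{j>i}W_{ij}^2+i-1$, we have

$$V_i:=\int_{\mathbb R}\|F_i'(s)\|^2ds=\|v_i\|^2+2\Lambda_i.$$

The interaction of two fronts is measured by

$$S_{ij}(\delta)=\int_{\mathbb R}\langle F_i'(s),F_j(s+\delta)-F_i(s)\rangle\,ds.$$

Two different fronts have bumps in exactly one common coordinate, and $\int\beta'\beta=0$. Therefore

$$S_{ij}(\delta)=D_{ij}+\psi(\delta)\langle v_i,v_j\rangle+W_{ij}\,g(\delta+\kappa_{ij})\qquad(i\ne j), \tag{2.4}$$

$$S_{ii}(\delta)=\psi(\delta)\|v_i\|^2+\Lambda_i\,g(\delta). \tag{2.5}$$

**Lemma 1.** *If $\Theta$ is large enough, then for every $i$ and every $j\ne i$:*

(a) *$h_iV_i\le\mu/2$.*

(b) *$\int_\delta^{\delta+h_i}S_{ij}(s)\,ds\ge\mu h_i$ for all $\delta\ge0$.*

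(c) *$S_{ii}(\delta+s)>S_{ii}(s)$ for all $\delta>0$ and $0\le s\le h_i$.*

(d) *If $c_i=0$, then $S_{ij}>0$ on $[-h,0]$.*

*Proof.* (a) Let $j>i$. If $c_i=c_j$, then $h_iW_{ij}^2=h_i\Theta^2\le1/\Theta$. If $c_i<c_j$, then $h_i\le h_j^3$, so $h_iW_{ij}^2\le h_j\Theta^2\le1/\Theta$. Hence $h_iV_i\to0$ as $\Theta\to\infty$.

(b) For $\delta\ge1$, (2.4) and (2.1) give

$$S_{ij}(\delta)\ge\langle v_i,y_j-m_i\rangle\ge\mu. \tag{2.6}$$

For $0\le\delta\le1$, the Lipschitz bound on $g'$ gives

$$g(\delta+\kappa)-g(\kappa)\ge g(\delta)-3|\kappa|\delta\ge\big(\tfrac12-3|\kappa|\big)\delta.$$

Since $0\le\psi(\delta)\le\delta$ and $W_{ij}\ge\Theta$, it follows for large $\Theta$ that

$$S_{ij}(\delta)\ge S_{ij}(0)+\tfrac14W_{ij}\,\delta\qquad(0\le\delta\le1). \tag{2.7}$$

By (2.3) and the oddness of $g$, the value $S_{ij}(0)$ equals $\mu$ if $i<j$, and $D_{ij}+D_{ji}-\mu$ if $i>j$. In particular, it does not depend on $\Theta$.

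Suppose that $c_i\le c_j$. Then either $i<j$ or (2.2) applies, so $S_{ij}(0)\ge\mu$. By (2.6) and (2.7), $S_{ij}\ge\mu$ on $[0,\infty)$, and (b) follows.

Suppose that $c_i>c_j$, so that $W_{ij}h_i=\Theta$. Take $\Theta$ so large that $S_{ij}(0)+\Theta/8\ge\mu$. If $\delta\le\frac12$, then (2.7) shows that the mean of $S_{ij}$ on $[\delta,\delta+h_i]$ is at least $S_{ij}(0)+W_{ij}h_i/8\ge\mu$. If $\delta\ge\frac12$, then (2.6) and (2.7) give $S_{ij}\ge\mu$ on this whole interval.

(c) By (2.5), $S_{ii}$ is strictly increasing on $[0,\frac12]$. This settles the case $\delta+s\le\frac12$. In the other case,

$$S_{ii}(\delta+s)\ge\tfrac38\|v_i\|^2\ge\tfrac34\mu,\qquad\text{whereas}\qquad S_{ii}(s)\le sV_i\le\tfrac12\mu.$$

(d) We have seen that $S_{ij}(0)\ge\mu$. By the Cauchy-Schwarz inequality, $S_{ij}$ is Lipschitz with constant $\sqrt{V_iV_j}$, and $h\sqrt{V_iV_j}\le\mu/2$ by (a). ∎

### 2.3 The vertices

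Fix $\Theta$ as in Lemma 1. For a positive integer $M$, let $\mathcal H=L^2([-2,M+2];E)$, with Lebesgue measure divided by $M+4$. We identify $E$ isometrically with the constant functions. Define $p_i:[0,M]\to\mathcal H$ by

$$p_i(\tau)(s)=F_i(\tau-s).$$

These curves are continuously differentiable, because translation is continuous in $L^2$. The function $p_i(0)$ equals $x_i$ outside an interval of length $4$, and the same holds for $p_i(M)$ and $y_i$. We can therefore fix $M$ so large that

$$\|p_i(0)-u_i\|<2\sigma,\qquad\|p_i(M)-y_i\|<\sigma\qquad(1\le i\le I). \tag{2.8}$$

For $\tau\in[0,M]$, the support of $s\mapsto F_i'(\tau-s)$ lies in $[-2,M+2]$. Hence, for $\tau,\tau'\in[0,M]$ and $q\in\Omega$,

$$\begin{aligned}(M+4)\,\langle\dot p_i(\tau),p_j(\tau')-p_i(\tau)\rangle&=S_{ij}(\tau'-\tau),\\ (M+4)\,\langle\dot p_i(\tau),q-p_i(\tau)\rangle&=\langle v_i,q-m_i\rangle,\\ (M+4)\,\|\dot p_i(\tau)\|^2&=V_i.\end{aligned} \tag{2.9}$$

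Put $L=M/h+1$. We call *vertices* the following finitely many points:

- the points $p_j(\tau)$ with $\tau\in h_j\mathbb Z\cap[0,M]$, to which we assign the *level* $\tau/h$;
- the points of $Y$, to which we assign the level $L$.

Vertices with different labels are regarded as different. For $\tau\in h_i\mathbb Z\cap(0,M]$, write $\Delta_i(\tau)=p_i(\tau)-p_i(\tau-h_i)$. By (2.9) and Lemma 1(a),

$$(M+4)\|\Delta_i(\tau)\|^2\le h_i^2V_i\le\mu h_i/2.$$

Summing over the $M/h_i$ values of $\tau$ gives

$$\sum_\tau\|\Delta_i(\tau)\|^2<\sigma^2. \tag{2.10}$$

**Lemma 2.** *Let $\tau\in h_i\mathbb Z\cap(0,M]$.*

(a) *Every vertex $z$ of level at least $\tau/h$, other than $p_i(\tau)$, satisfies $\langle\Delta_i(\tau),z-p_i(\tau)\rangle>0$.*

(b) *If $c_i=0$, then every vertex $z$ of level at least $\tau/h-1$, other than $p_i(\tau-h)$, satisfies $\langle\Delta_i(\tau),z-p_i(\tau-h)\rangle>0$.*

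*Proof.* Write $\Delta=\Delta_i(\tau)$ and $G(z)=\int_{\tau-h_i}^{\tau}\langle\dot p_i(s),z-p_i(s)\rangle\,ds$. Then

$$\langle\Delta,z-p_i(\tau)\rangle=G(z)-\tfrac12\|\Delta\|^2,\qquad\langle\Delta,z-p_i(\tau-h_i)\rangle=G(z)+\tfrac12\|\Delta\|^2. \tag{2.11}$$

(a) Let $z\in Y$, or $z=p_j(\tau+\delta)$ with $j\ne i$ and $\delta\ge0$. By (2.9), together with (2.1) or Lemma 1(b), we have $(M+4)G(z)\ge\mu h_i$. Since $(M+4)\|\Delta\|^2\le\mu h_i/2$, the assertion follows from (2.11).

Now let $z=p_i(\tau+\delta)$ with $\delta>0$. Since $G(p_i(\tau))=\frac12\|\Delta\|^2$, Lemma 1(c) gives

$$(M+4)\langle\Delta,z-p_i(\tau)\rangle=\int_0^{h_i}\big(S_{ii}(\delta+s)-S_{ii}(s)\big)\,ds>0.$$

(b) Part (a), applied to a point of $Y$, shows that $\Delta\ne0$. For the vertices of level at least $\tau/h$, including $p_i(\tau)$, the assertion therefore follows from (a) by adding $\|\Delta\|^2$. Any other vertex under consideration has the form $z=p_j(\tau-h)$ with $j\ne i$. For such a vertex, $(M+4)G(z)=\int_{-h}^0S_{ij}>0$ by Lemma 1(d), and we conclude by (2.11). ∎

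### 2.4 End of the proof

*Proof of Theorem 2.* Divide $[-2,M+2]$ into $\nu$ equal intervals. Let $U:\mathcal H\to E^\nu$ send a function to the list of its means on these intervals, divided by $\sqrt\nu$. This linear mapping preserves nonnegativity and is isometric on constant functions. Moreover, $\langle Uz,Uz'\rangle\to\langle z,z'\rangle$ as $\nu\to\infty$.

Add one new coordinate vector $f_z$ for each vertex $z$, and call the resulting space $\mathbb R^N$. For $0<\omega<\sigma$, set

$$\widehat z=(Uz,\omega f_z),\qquad Jx=(Ux,0)\quad(x\in\mathbb R^d).$$

Then $J$ is a positive isometry. The inequalities in (2.8), (2.10) and Lemma 2 are strict and finite in number. For large $\nu$ and small $\omega$, they thus remain valid when each vertex $z$ is replaced by $\widehat z$, and $u_i$ in (2.8) by $Ju_i$. We fix such $\nu$ and $\omega$, and define

$$C_k=\mathrm{conv}\{\widehat z: z\text{ is a vertex of level at least } k\},\qquad 0\le k\le L.$$

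Since every $Uz$ is nonnegative,

$$C_0=\Big\{(\zeta,w)\in\mathbb R^N_+:\ \omega\zeta=\sum_zw_z\,Uz,\quad\sum_zw_z=\omega\Big\}.$$

The set $C_k$ is obtained from $C_{k-1}$ by requiring that the sum of the $w_z$ over the vertices of level $k-1$ vanish. So these sets have the form (1.5).

*Assertion (a).* We have $\|\widehat q-Jq\|<\sigma$ for $q\in Y$. Since $Y$ is a $\sigma$-net of the convex set $\Omega$, we get $d_H(C_L,J\Omega)\le2\sigma$.

*Assertion (b).* Given $x\in K$, choose $i$ with $c_i=0$ and $\|x-u_i\|\le\sigma$. Put $z_k=\widehat{p_i(kh)}\in C_k$ for $0\le k<L$. Let $\xi_0,\dots,\xi_L$ be a Fejér chain issued from $Jx$. By (2.8),

$$\|\xi_0-z_0\|\le\|Jx-z_0\|\le3\sigma.$$

For $1\le k<L$, Lemma 2(b) and $\xi_{k-1}\in C_{k-1}$ give $\langle z_k-z_{k-1},\xi_{k-1}-z_{k-1}\rangle\ge0$. Hence

$$\|\xi_k-z_k\|^2\le\|\xi_{k-1}-z_k\|^2\le\|\xi_{k-1}-z_{k-1}\|^2+\|z_k-z_{k-1}\|^2.$$

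By (2.10), $\|\xi_{L-1}-z_{L-1}\|\le4\sigma$. Since $\widehat y_i\in C_L$, (2.8) yields

$$\|\xi_L-\widehat y_i\|\le\|\xi_{L-1}-\widehat y_i\|\le5\sigma.$$

Finally, $\|\widehat y_i-JR_0(x)\|\le2\sigma$, and the total error is at most $7\sigma=\varepsilon$.

*Assertion (c).* Given $R\in\mathcal R$, choose $c$ with $\sup_K\|R-R_c\|\le\sigma$. Let $h^*$ be the common value of the $h_i$ with $c_i=c$. We use the indices

$$h^*/h,\quad 2h^*/h,\quad\dots,\quad M/h,\quad L.$$

Given $x\in K$, choose $i$ with $c_i=c$ and $\|x-u_i\|\le\sigma$. By Lemma 2(a) and the variational characterization of the projection,

$$P_{C_{\tau/h}}\,\widehat{p_i(\tau-h^*)}=\widehat{p_i(\tau)}\qquad(\tau\in h^*\mathbb Z\cap(0,M]).$$

The point $Jx$ is within $3\sigma$ of $\widehat{p_i(0)}$, and projections are nonexpansive. Before the last projection, the image of $Jx$ is thus within $3\sigma$ of $\widehat{p_i(M)}$, and hence within $4\sigma$ of $\widehat y_i$. The last projection fixes $\widehat y_i$, so it preserves this bound. Since $\|\widehat y_i-JR(x)\|\le3\sigma$, the proof is complete. ∎

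## 3 Proof of the second main result

We first compare the iterates with an arbitrary point of the orthant, which need not be a solution. Write

$$r(\xi)=\|A\xi-b\|,\qquad\gamma_n=\frac{\alpha t_n}{1-\lambda t_n}.$$

**Lemma 3.** *Let $\varepsilon\in(0,1)$, $0<\alpha\|A\|^2\le2-\varepsilon$ and $q\in\mathbb R^N_+$. Let $\{x_n\}\subset\mathbb R^N_+$ be generated by (1.1), (1.4).*

(a) *If the parameters are $\varepsilon$-moderate, then*

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\gamma_n\Big(\frac{\varepsilon^3}{18}\,r(x_n)^2-\frac2\varepsilon\,r(q)^2\Big). \tag{3.1}$$

(b) *If $\lambda=1$, then*

$$2\langle x_n-x_{n+1},x_{n+1}-q\rangle\ge\gamma_n\Big(\frac\varepsilon2\,r(x_{n+1})^2-\frac2\varepsilon\,r(q)^2\Big). \tag{3.2}$$

*Proof.* Put $w=(1-\lambda)x_n+\lambda x_{n+1}$ and $\Phi=\frac\varepsilon2r(w)^2-\frac2\varepsilon r(q)^2$. Since $\Pi_+$ is nonexpansive and fixes $q$,

$$\begin{aligned}\|T(w)-q\|^2&\le\|w-q\|^2-2\alpha\langle Aw-b,Aw-Aq\rangle+\alpha^2\|A\|^2r(w)^2\\ &\le\|w-q\|^2-\alpha\varepsilon\,r(w)^2+2\alpha\,r(w)r(q)\\ &\le\|w-q\|^2-\alpha\Phi.\end{aligned} \tag{3.3}$$

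From (1.1) we also obtain

$$x_n-w=\frac{\lambda t_n}{1-\lambda t_n}\,\big(w-T(w)\big). \tag{3.4}$$

(a) By (3.3) and the convexity of the squared norm,

$$\|x_{n+1}-q\|^2\le(1-\lambda t_n)\|x_n-q\|^2+\lambda t_n\|x_{n+1}-q\|^2-\alpha t_n\Phi,$$

that is, $\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\gamma_n\Phi$. Since $w\ge0$, we have $\|w-T(w)\|\le\alpha\|A\|r(w)$. Together with (3.4), this gives

$$r(x_n)\le\Big(1+\frac2\varepsilon\Big)r(w)\le\frac3\varepsilon\,r(w),$$

and (3.1) follows.

(b) Here $w=x_{n+1}$. By (3.3),

$$2\langle w-T(w),w-q\rangle\ge\|w-q\|^2-\|T(w)-q\|^2\ge\alpha\Phi,$$

and it remains to use (3.4). ∎

*Proof of Theorem 3.* Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. For $\eta\in(0,1)$, let $A\xi=b$ be the system

$$B\xi=b_0,\qquad\sum_{k=1}^L\eta^k\langle a_k,\xi\rangle=0.$$

Since the vectors $a_k$ are nonnegative, its set of nonnegative solutions is $C_L$. This proves (a). We show that (b) and (c) hold for all sufficiently small $\eta$.

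Below, the constants in the symbols $O(\cdot)$ do not depend on $\eta$, on the parameters, or on the initial point in $JK$. We use three facts.

(i) The iterates issued from $JK$ are uniformly bounded, since their distance to each point of $C_L$ is nonincreasing.

(ii) We have $r(q)=O(\eta^{k+1})$ uniformly for $q\in C_k$.

(iii) Suppose that $\xi^\eta\ge0$, $\xi^\eta\to\xi$ and $r(\xi^\eta)=o(\eta^k)$ along a sequence $\eta\to0$. Then $\xi\in C_k$. Indeed, $B\xi=b_0$, and $0\le\langle a_l,\xi^\eta\rangle\le\eta^{-l}r(\xi^\eta)\to0$ for $1\le l\le k$.

*Assertion (b).* For $\varepsilon$-moderate parameters, we have $\sum\gamma_n=\infty$ and

$$\gamma_n\le\frac{2}{\varepsilon\|A\|^2}\le\frac{2}{\varepsilon\|B\|^2},$$

where $B\neq0$ because $C_0$ is bounded. Taking $q\in C_L$ in (3.1), we see that $\{x_n\}$ is bounded and that $\liminf r(x_n)=0$. So $\{x_n\}$ has a cluster point in $C_L$. Its distance to that point is nonincreasing, and therefore it converges.

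Suppose that the estimate in (b) fails along a sequence $\eta\to0$, for some $\varepsilon$-moderate parameters depending on $\eta$ and some points $x^\eta\in K$. Consider the iterates issued from $x_0=Jx^\eta$. We define indices $0=n_{-1}\le n_0\le\dots\le n_L$ as follows.

Given $n_{k-1}$, let $n'$ be the first index such that

$$\sum_{n=n_{k-1}}^{n'-1}\gamma_n\ge\eta^{-2k-1}.$$

This sum is $O(\eta^{-2k-1})$, because the $\gamma_n$ are uniformly bounded. Summing (3.1) and using (ii), we get, for $q\in C_k$ and $n_{k-1}\le p\le n'$,

$$\|x_p-q\|^2+\frac{\varepsilon^3}{18}\sum_{n=n_{k-1}}^{p-1}\gamma_n\,r(x_n)^2\le\|x_{n_{k-1}}-q\|^2+O(\eta). \tag{3.5}$$

By (i) and the case $p=n'$, there is an index $n_k\in[n_{k-1},n')$ with $r(x_{n_k})^2=O(\eta^{2k+1})$.

After passing to a subsequence, we may assume that $x^\eta\to x\in K$ and that $x_{n_k}\to\xi_k$ for $0\le k\le L$. By (iii), $\xi_k\in C_k$. By (3.5) with $p=n_k$, the points $\xi_0,\dots,\xi_L$ form a Fejér chain issued from $Jx$. Theorem 2(b) then gives $\|\xi_L-JR_0(x)\|\le\varepsilon/2$. On the other hand, $\xi_L$ is a fixed point for every $\eta$, so

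$$\|Q(Jx^\eta)-\xi_L\|\le\|x_{n_L}-\xi_L\|\to0.$$

Since $R_0$ is continuous, this contradicts $\|Q(Jx^\eta)-JR_0(x^\eta)\|>\varepsilon$.

*Assertion (c).* Fix indices $k_1<\dots<k_s=L$, and put $P=P_{C_{k_s}}\cdots P_{C_{k_1}}$. Given $\alpha$, define $t_0,\dots,t_{s-1}\in(0,1)$ by

$$\gamma_{n-1}=\frac{\alpha t_{n-1}}{1-t_{n-1}}=\eta^{-2k_n-1}\qquad(1\le n\le s),$$

and put $t_n=\frac12$ for $n\ge s$. Condition (1.2) holds, so the process converges by Theorem 1. We claim that $\|Q(Jx)-PJx\|\to0$ as $\eta\to0$, uniformly in $x\in K$ and in $\alpha$. Since there are only finitely many choices of indices, this claim and Theorem 2(c) imply (c).

To prove the claim, consider any sequence $\eta\to0$, with arbitrary allowed values of $\alpha$ and arbitrary points $x^\eta\in K$. By (i), we may pass to a subsequence along which the iterates issued from $Jx^\eta$ satisfy $x_n\to\zeta_n$ for $0\le n\le s$. For $1\le n\le s$ and $q\in C_{k_n}$, (3.2) and (ii) give

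$$2\langle x_{n-1}-x_n,x_n-q\rangle\ge\frac\varepsilon2\,\eta^{-2k_n-1}r(x_n)^2-O(\eta).$$

The left-hand side is bounded, so $r(x_n)=o(\eta^{k_n})$, and $\zeta_n\in C_{k_n}$ by (iii). In the limit, the same inequality gives

$$\langle\zeta_{n-1}-\zeta_n,\zeta_n-q\rangle\ge0\qquad(q\in C_{k_n}).$$

Thus $\zeta_n=P_{C_{k_n}}\zeta_{n-1}$, and $\zeta_s=P\zeta_0\in C_L$. Consequently $\|Q(Jx^\eta)-\zeta_s\|\le\|x_s-\zeta_s\|\to0$, while $PJx^\eta\to\zeta_s$. This proves the claim. ∎

## 4 Applications

### 4.1 The limit and the solution of minimal norm

*Proof of Corollary 1.* By (1.3), every solution $q$ satisfies $\|z-q\|\le\|q\|$ and $\|z'-q\|\le\|q\|$. The choice $q=x^\dagger$ gives the first two inequalities of (1.6). It also shows that $0$, $z$ and $z'$ lie in the ball with centre $x^\dagger$ and radius $\|x^\dagger\|$.

The choices $q=z'$ and $q=z$ show that $[z,z']$ is a shortest side of the triangle formed by these three points. For three vectors $w_1,w_2,w_3$ of norm at most $\rho$,

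$$\sum_{i<j}\|w_i-w_j\|^2=3\sum_i\|w_i\|^2-\Big\|\sum_iw_i\Big\|^2\le9\rho^2.$$

This gives the third inequality.

For the sharpness, let $k\ge1$ and let $e_0,\dots,e_k$ be the canonical basis of $\mathbb R^{k+1}$. The points $0$ and $y_j=e_0+e_j$, $1\le j\le k$, form a regular simplex of side $\sqrt2$. Its centre $o=\frac1{k+1}\sum_jy_j$ satisfies

$$\|o\|^2=\frac k{k+1},\qquad\langle o,y_j\rangle=1.$$

Put $\Omega=\mathrm{conv}\{o,y_1,\dots,y_k\}$ and $K=\Omega\cup\{0\}$. Since $\langle o,y_j-o\rangle>0$, the element of minimal norm of $\Omega$ is $o$.

The half-space $\{q:\|y_j-q\|\le\|q\|\}$ contains $o,y_1,\dots,y_k$, and hence $\Omega$. So the condition $R^j(0)=y_j$ defines an element $R^j$ of $\mathcal R$. Apply Theorem 3 with $R_0=R^1$ and $\alpha=\|A\|^{-2}$. We obtain a problem such that $\big|\|x^\dagger\|-\|o\|\big|\le\varepsilon$, and limits $z_1,\dots,z_k$ issued from $J0=0$ such that $\|z_j-Jy_j\|\le\varepsilon$. We may take for $z_1$ the limit of the projected gradient method. As $\varepsilon\to0$,

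$$\frac{\|z_j\|}{\|x^\dagger\|}\to\sqrt{\frac{2(k+1)}k},\qquad\frac{\|z_i-z_j\|}{\|x^\dagger\|}\to\sqrt{\frac{2(k+1)}k}\quad(i\ne j).$$

The case $k=1$ shows that the constant $2$ is sharp. So is the constant $1$, because $\|z_1-x^\dagger\|\ge\|z_1\|-\|x^\dagger\|$. The case $k=2$ gives $\sqrt3$, and for every $k$ the limit above exceeds $\sqrt2$. ∎

**Remark 2.** As long as $\Pi_+$ does not modify its argument, the iterates issued from $0$ remain in the range of $A^T$. If it never does, the limit is $x^\dagger$, which is the behaviour reported in [13].

Once the projection acts, even a constant parameter can change the limit. Take $A=(1\ \ 1\ \ 1)$, $b=2$, $\alpha=\frac35$, $\lambda=0$, $x_0=(2,2,0)$ and $t_n=t\in[\frac56,1]$. Then $x_1=(2-\frac65t)(1,1,0)$, the projection is inactive afterwards, and

$$x_n=x_1+\frac{12t-10}{15}\Big(1-\big(1-\tfrac95t\big)^{n-1}\Big)(1,1,1)\qquad(n\ge1).$$

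The third coordinate of the limit is $(12t-10)/15$.

### 4.2 Exact interpolation of limits

Suppose that the projected gradient method converges from $u_i$ to $y_i$ for $1\le i\le k$. By (1.3),

$$\|y_i-y_j\|\le\min\{\|u_i-y_j\|,\|u_i-u_j\|\}\qquad(i\ne j). \tag{4.1}$$

For nondegenerate data, these conditions are also sufficient, up to congruence.

**Corollary 2.** *Let $u_1,\dots,u_k,y_1,\dots,y_k$ be affinely independent points of a Euclidean space that satisfy (4.1) with strict inequalities. There exist a nonnegative least squares problem with $\|A\|=1$, and points $u_i',y_i'\in\mathbb R^N_+$ with the same mutual distances as the given points, such that the projected gradient method with $\alpha=1$ converges from $u_i'$ to $y_i'$ for every $i$.*

*Proof.* To a list of $2k$ points we associate the vector of their squared mutual distances in $\mathbb R^{k(2k-1)}$. Let $\mathcal D$ be the set of the vectors associated with lists $(\xi_1,\dots,\xi_k,Q(\xi_1),\dots,Q(\xi_k))$. Here $Q$ ranges over the limit maps of the projected gradient method with $\alpha=\|A\|=1$, for systems having a nonnegative solution.

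Multiplying $b$ and the initial points by a positive number multiplies the limits by that number. Taking the direct sum of two problems adds the squared distances. Hence $\mathcal D$ is convex.

Let $\mathcal U$ be the set of the vectors associated with lists satisfying the hypotheses. It is open, because a vector comes from affinely independent points exactly when the Gram matrix that it determines is positive definite.

Translate such a list into the orthant, and put $\Omega=\mathrm{conv}\{y_1,\dots,y_k\}$ and $K=\Omega\cup\{u_1,\dots,u_k\}$. By (4.1), the half-space $\{q:\|y_i-q\|\le\|u_i-q\|\}$ contains $\Omega$, and the conditions $R_0(u_i)=y_i$ define an element of $\mathcal R$. Theorem 3(b), after division of $A$ and $b$ by $\|A\|$, shows that $\mathcal U\subset\overline{\mathcal D}$. In finite dimension, a convex set has the same interior as its closure. Therefore $\mathcal U\subset\mathcal D$. ∎

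### 4.3 Products of projections onto half-spaces

Theorem 2 also applies to nonexpansive mappings that are not retractions.

**Corollary 3.** *Let $X\subset\mathbb R^d$ be nonempty and compact, let $F:X\to\mathbb R^{d'}$ be nonexpansive, and let $\varepsilon>0$. There exist an affine isometry $U:\mathbb R^d\to\mathbb R^N$, closed half-spaces $H_1,\dots,H_s$ of $\mathbb R^N$, and an affine nonexpansive mapping $V:\mathbb R^N\to\mathbb R^{d'}$ such that*

$$\|VP_{H_s}\cdots P_{H_1}U(x)-F(x)\|\le\varepsilon\quad\text{for all } x\in X.$$

*Proof.* After translations, we may assume that $X$ and $Z=\mathrm{conv}\,F(X)$ lie in the positive orthants. Let $\rho>\mathrm{diam}\,Z$, and put

$$\Omega=\{0\}\times Z\times\{0\},\qquad K=\Omega\cup\big(X\times\{0\}\times\{\rho\}\big).$$

The formula $R_0(x,0,\rho)=(0,F(x),0)$ defines an element of $\mathcal R$. Apply Theorem 2 with $\varepsilon/2$.

Write each $C_k$ as a finite intersection of half-spaces, and let $G_k$ be the product of the projections onto them. In finite dimension, cyclic projections onto intersecting closed convex sets converge to a point of the intersection [3, Chapter 5]. Thus $G_k^n$ converges pointwise to a nonexpansive retraction $G_k^\infty$ onto $C_k$. Since all these mappings are nonexpansive, $G_L^n\cdots G_0^n$ converges to $G_L^\infty\cdots G_0^\infty$ uniformly on $JK$.

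The successive images of a point under $G_0^\infty,\dots,G_L^\infty$ form a Fejér chain. By Theorem 2(b), $G_L^n\cdots G_0^nJ$ is therefore within $\varepsilon$ of $JR_0$ on $K$ for large $n$. Take $U(x)=J(x,0,\rho)$, and let $V(\xi)$ be the middle block of $J^T\xi$. ∎

**Remark 3.** A projection onto a half-space has the form $\xi\mapsto\xi-\max\{\langle a,\xi\rangle-c,0\}\,a$ with $\|a\|=1$. It is thus a nonexpansive residual layer with one ReLU unit. Murari, Furuya and Schönlieb [14] proved that networks built from nonexpansive residual layers are dense among scalar $1$-Lipschitz functions on compact sets. Corollary 3 gives such a density statement for vector-valued mappings.

## 5 Conclusion

For nonnegative least squares problems of unrestricted dimension, property (1.3) describes the possible limit maps of the process (1.1) on compact sets, up to an isometric embedding and arbitrarily small errors. The projected gradient method can approximate any prescribed nonexpansive retraction, and on one problem the fully implicit process can approximate all the retractions between two given sets. From the initial point $0$, the norm of the limit can be almost twice the minimal norm, and a change of parameters can move the limit by almost $\sqrt3$ times that norm. We have not determined the best constants in a fixed dimension, nor the largest distance between the limits of two moderate choices of parameters.
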